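# Projection-free Aggregative Optimization at the Rate of Uncoupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex aggregative optimization over a time-varying network in which each agent accesses its constraint set through linear minimization. Wang and Yi proved that a distributed Frank–Wolfe method converges for this problem. Even with a central coordinator, the standard guarantee is $O(LD^2/k)$, where $L$ is the global smoothness constant and $D$ is the diameter. For continuously differentiable aggregation maps, we give a deterministic distributed method with error $O(\sum_i\ell_i\rho_i^2/k)$ after an explicit burn-in. Here $\rho_i$ is the diameter of agent $i$'s set, and $\ell_i$ is its curvature when the aggregate and its price are frozen. The hidden constant is absolute, so the network and the coupling affect only the burn-in. For affine aggregation, the coupling enters the burn-in only through logarithms. The rate is optimal even for agents that do not interact, and it can be smaller than $LD^2/k$ by a factor proportional to the number of agents.

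*Keywords:* Distributed algorithm, Aggregative optimization, Projection-free method, Cutting planes, Time-varying graph

## 1. Introduction

In aggregative optimization, $N$ agents minimize a sum of costs. Each cost depends on a private decision and on a $d$-dimensional summary of all decisions, such as a total load or a centroid. The problem was formulated in [2], and a projected method was given in [3]. When projections are expensive, the Frank–Wolfe (FW) method [4] replaces them by calls to a linear minimization oracle (LMO). Wang and Yi [1] combined FW with gradient tracking in their algorithm D-FWAGT. Their main theorem states that $f(x_k)\to f^\star$. An $O(1/k)$ bound can be extracted from their Proposition 3, with a constant involving both $LD^2$ and the mixing time of the network.

For general smooth convex problems in high dimension, $LD^2/k$ is the optimal error after $k$ LMO calls [5, 6]. Conditional gradient sliding [7] saves gradient evaluations but keeps this LMO bound. The decentralized methods [8, 9] do not improve it either. Block-coordinate FW [10] replaces $LD^2$ by a sum of block curvatures, but it updates one block at a time. The guarantees for simultaneous updates again depend on the coupling [11, 12].

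Other gains require additional resources or structure. The method of [13] accelerates FW through many parallel calls on the same set, with a dimension-dependent smoothing constant. The method of [14] reduces the total number of local oracle calls for separable problems with affine coupling constraints. Bounds logarithmic in the accuracy are possible if dependence on the full decision dimension is allowed [15].

We ask whether coupled agents on a network can converge as fast as agents solving separate problems. Our contributions are as follows.

- We prove the rate $O(\sum_i\ell_i\rho_i^2/k)$, with at most one LMO call and one $d$-dimensional broadcast per agent per iteration (Theorem 1 and Corollary 1). The burn-in does not involve the decision dimensions. To our knowledge, no earlier method removes both the coupling and the network from the rate.
- For affine aggregation, accuracy $\varepsilon$ takes $O(\sum_i\ell_i\rho_i^2/\varepsilon)$ iterations plus a term polylogarithmic in $1/\varepsilon$. Only the second term remains when each cost is affine in the agent's own decision.
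- We show that the rate is optimal, that the burn-in must grow with $d$, and that D-FWAGT can have error of order $LD^2/k$ even when $d=1$ and all $\ell_i=0$ (Theorem 2).

The method builds on several known ideas. Recovering a feasible point from local responses is Dantzig–Wolfe decomposition [16]. Our cutting rule regularizes the method of inscribed ellipsoids [17], and Lemma 3 adapts its volume argument. The rule's objective and constraints have the form used in confidence-weighted learning [18]. Cutting planes were combined with first-order steps in [19, 20]. The outer loop borrows from accelerated bundle-level methods [21] and sliding [7].

A direct decomposition would solve every local problem once per cut, which multiplies the leading term by about $d$. The main new step is to divide the local curvature by the number of cuts. The local problems become cheaper by that factor and need no communication, yet their solutions still give sufficiently deep cuts.

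Section 2 states the problem, Section 3 gives the algorithm and results, and Section 4 contains the proofs. Section 5 treats an example, and Section 6 concludes.

**Notations:** Norms are Euclidean or spectral, and $\|v\|_Q^2=v^\top Qv$. For $e\in\mathbb R^{n+d}$, the first $n$ coordinates form $e'$ and the last $d$ form $e''$. All constants in $O(\cdot)$ are absolute.

## 2. Problem Formulation

### 2.1. Problem Statement

For $N\ge2$, consider

$$
\min_{x\in X=\prod_iX_i} f(x)=\sum_{i=1}^N g_i(x_i,\delta(x)),\qquad \delta(x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d. \tag{1}
$$

Agent $i$ knows the differentiable functions $g_i,\phi_i$, has an LMO for $X_i\subset\mathbb R^{n_i}$, and holds a point $x_{i,0}\in X_i$. Let $n=\sum_in_i$, let $x^\star$ be a minimizer, and put $f^\star=f(x^\star)$. Write $J(x)\in\mathbb R^{d\times n}$ for the Jacobian of $\delta$. The gradient of $f$ has blocks

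$$
\nabla_if(u)=\nabla_1g_i(u_i,\delta(u))+\nabla\phi_i(u_i)\pi(u),\qquad \pi(u)=\frac1N\sum_j\nabla_2g_j(u_j,\delta(u)).
$$

Assumptions 1–3 below are a subset of those in [1].

**Assumption 1.** Each $X_i$ is compact and convex, with diameter at most $\rho_i>0$. The function $f$ is convex and has an $L$-Lipschitz gradient on $X$, with $L>0$. We put $D^2=\sum_i\rho_i^2$.

**Assumption 2.** We have $\|\nabla\phi_i\|\le c_i$ on $X_i$. On $X\times\mathbb R^{Nd}$, the function $g(x,\mathbf y)=\sum_ig_i(x_i,y_i)$ satisfies
$$\|\nabla_2g(x,\mathbf y)-\nabla_2g(u,\mathbf v)\|\le l_2\|x-u\|+l_2\|\mathbf y-\mathbf v\|.$$

Freezing the aggregate and the price $\pi$ at $u$ leaves agent $i$ with the cost

$$\psi_i(x_i;u)=g_i(x_i,\delta(u))+\langle\pi(u),\phi_i(x_i)\rangle .$$

Its *private curvature* $\ell_i$ is the least nonnegative number such that

$$
\psi_i(x_i;u)\le\psi_i(u_i;u)+\langle\nabla_if(u),x_i-u_i\rangle+\tfrac{\ell_i}2\|x_i-u_i\|^2
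$$

for all $x_i\in X_i$ and $u\in X$. Set $\Gamma_0=\sum_i\ell_i\rho_i^2$.

The algorithm takes parameters $\mu_i>0$, $\Lambda\ge0$ and $\theta\in(0,1]$. We call them *admissible* if, for all $x,u\in X$,

$$
f(x)\le f(u)+\langle\nabla f(u),x-u\rangle+\sum_i\frac{\mu_i}2\|x_i-u_i\|^2+\frac\Lambda2\|\delta(x)-\delta(u)\|^2, \tag{2}
$$

and

$$
\frac\Lambda{N^2}\sum_i\frac{\|\nabla\phi_i(x_i)-\nabla\phi_i(u_i)\|^2}{\mu_i}\le\frac12\quad\text{whenever }\|x_i-u_i\|\le\theta\rho_i\text{ for all }i. \tag{3}
$$

For admissible parameters, define

$$\Gamma=\sum_i\mu_i\rho_i^2,\qquad \kappa=\frac\Lambda{N^2}\sum_i\frac{c_i^2}{\mu_i}.$$

**Lemma 1.** Let Assumptions 1 and 2 hold.

(a) The choice $\mu_i=L$, $\Lambda=0$, $\theta=1$ is admissible.

(b) If $L_i\le L$ is the Lipschitz constant of $\nabla_if$ in $x_i$ alone, then $\ell_i\le L_i+l_2(2c_i+c_i^2)/N$.

(c) For any $\alpha>0$, (2) holds with $\mu_i=\ell_i+\alpha$ and $\Lambda=N(l_2+l_2^2/\alpha)$. Condition (3) then holds for some $\theta>0$ if the $\nabla\phi_i$ are continuous, and for $\theta=1$ if the $\phi_i$ are affine.

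**Proof.** Part (a) is the descent lemma.

Put $\mathbf y=\mathbf 1\otimes\delta(x)$ and $\mathbf v=\mathbf 1\otimes\delta(u)$. By the definition of $\pi$,

$$
f(x)-f(u)-\sum_i[\psi_i(x_i;u)-\psi_i(u_i;u)]=g(x,\mathbf y)-g(x,\mathbf v)-\langle\nabla_2g(u,\mathbf v),\mathbf y-\mathbf v\rangle .
$$

The absolute value of the right side is at most

$$
|\langle\nabla_2g(x,\mathbf v)-\nabla_2g(u,\mathbf v),\mathbf y-\mathbf v\rangle|+\tfrac{l_2}2\|\mathbf y-\mathbf v\|^2. \tag{4}
$$

If $x$ and $u$ differ only in block $i$, so do the two gradients in (4), and $\|\delta(x)-\delta(u)\|\le c_i\|x_i-u_i\|/N$. Then (4) is at most $l_2(2c_i+c_i^2)\|x_i-u_i\|^2/(2N)$, which proves (b).

In general, the first term of (4) is at most $\frac\alpha2\|x-u\|^2+\frac{l_2^2}{2\alpha}\|\mathbf y-\mathbf v\|^2$. This gives (2). The claim about (3) follows from uniform continuity and is immediate for affine maps. ∎

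### 2.2. Graph theory

Iterations are synchronous and numbered $k=1,2,\dots$. In iteration $k$, each agent may do each of the following once:

- call its LMO;
- evaluate $\phi_i$, $g_i$ and their gradients at a decision in $X_i$;
- broadcast a vector in $\mathbb R^d$ to its out-neighbors in a digraph $\mathcal G_k$.

**Assumption 3.** The union of any $B$ consecutive graphs $\mathcal G_k$ is strongly connected.

A *network sum* starts with one vector in $\mathbb R^d$ at each agent and delivers their sum to all agents. Let $\Delta\ge1$ be a known number of iterations sufficient for this task. The next lemma is the standard flooding argument; see [22].

**Lemma 2.** Under Assumption 3, agents that know their labels, $N$ and $B$ can take $\Delta=N(N-1)B$.

**Proof.** Treat the $N$ vectors in turn. For $(N-1)B$ iterations, every agent holding the current vector broadcasts it. Until all agents hold it, each window of $B$ iterations contains an edge from a holder to a non-holder. Thus every agent receives every vector and adds it to a running total. ∎

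For comparison, the mixing-time bound in [1, Lemma 1] is at least of order $N^2B$. On a fixed undirected graph with a given breadth-first tree, $\Delta$ can be taken as twice the graph diameter. Two network sums suffice to evaluate $f$ or $\nabla f$.

## 3. Algorithm Design and Main Results

### 3.1. Distributed Projection-free Algorithm

Fix admissible parameters. All agents know $\Lambda,\theta,\Gamma,\kappa$, and agent $i$ knows $\mu_i$. Replacing $x_i$ by $\sqrt{\mu_i}\,x_i$ preserves $\Gamma$, $\kappa$, $\theta$ and access to the LMO. In the algorithms and their analysis we therefore assume $\mu_i=1$. Then

$$\operatorname{diam}(X)^2\le\Gamma,\qquad \Lambda\|J(x)\|^2\le\kappa\quad(x\in X).$$

Set

$$h=1+\lceil d\ln(1+2\kappa)\rceil,\qquad T=25h.$$

**The cutting rule.** Given an anchor $z^\circ\in\mathbb R^q$ and a scale $\sigma>0$, define

$$
F(z,\Sigma)=\frac{\|z-z^\circ\|^2}{\sigma^2}+\operatorname{tr}\Sigma-\ln\det\Sigma-q,\qquad \Sigma\succ0 .
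$$

Note that $F(z,\Sigma)\ge\|z-z^\circ\|^2/\sigma^2$. Given earlier centers and normals $(z_l,a_l)$, $l<j$, the rule chooses a pair $(z_j,\Sigma_j)$ that minimizes $F$, up to an additive error $1/30$, subject to

$$
\langle a_l,z-z_l\rangle\ge\sigma\|a_l\|_\Sigma\qquad(l<j). \tag{5}
$$

It returns $z_j$. If (5) is infeasible, it returns $z^\circ$.

This program is small. Let $V$ be the span of the normals. Projecting $z$ onto $z^\circ+V$, and replacing $\Sigma$ by its compression to $V$ plus the identity on $V^\perp$, preserves (5). By Fischer's determinant inequality, it does not increase $F$. We therefore always take $z_j\in z^\circ+V$. Its coefficients come from a program on $V$ that is convex in $(z,\Sigma^{1/2})$ and determined by the Gram matrix of the normals. All agents solve it with the same deterministic routine.

**The inner method.** Given $A\in\mathbb R^{d\times n}$ with $\|A\|^2\le\kappa$, and $c,z\in\mathbb R^n$, put

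$$
Q=I+A^\top A,\qquad p(x)=(x-z,\,A(x-z)),\qquad P(x)=\langle c,x\rangle+\tfrac12\|x-z\|_Q^2 .
$$

For $e\in\mathbb R^{n+d}$, define the following function, which is affine in $x$:

$$
\mathcal L(x,e)=\langle c,x\rangle+\langle e,p(x)\rangle-\tfrac12\|e\|^2=P(x)-\tfrac12\|p(x)-e\|^2. \tag{6}
$$

> **Algorithm 1: $\mathrm{Solve}(A,c,z,\tau)$**
>
> *Initialize:* Take $\xi\in\arg\min_X\langle c,\cdot\rangle$, $e=0$ and $\beta=\langle c,\xi\rangle$. Let $S=\lceil\log_2((1+\kappa)(5\Gamma/\tau+12h))\rceil$.
>
> *For $H=2^S\tau,2^{S-1}\tau,\dots,2\tau$,* set $\xi_0=\xi$ and perform one stage:
>
> **Local responses.** For $j=1,\dots,T$:
>
> 1. Obtain $e_j$ from the cutting rule with anchor $p(\xi_0)$, scale $\sigma=\sqrt{H/(4h)}$, and pairs $(e_l,b_l)_{l<j}$.
> 2. Starting at $\xi_0$, each agent runs $r=2+\lceil27\Gamma/(hH)\rceil$ FW steps, with step sizes $2/(t+2)$, $t\ge0$, on its block of the separable function
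> $$\Phi_j(x)=\mathcal L(x,e_j)+\tfrac1{2h}\|x-z-e_j'\|^2 .$$
> It keeps the iterate with the smallest FW gap. These blocks form $\xi_j$.
> 3. Set $b_j=p(\xi_j)-e_j$, $e_j^+=e_j+(b_j'/h,0)$ and $\beta_j=\mathcal L(\xi_j,e_j^+)-H/4$.
>
> **Recovery.** Let $\xi$ minimize $P$ over $\operatorname{conv}\{\xi_0,\dots,\xi_T\}$. If the largest $\beta_j$ exceeds $\beta$, replace $(e,\beta)$ by $(e_j^+,\beta_j)$.
>
> *Return* $(\xi,e)$ after the last stage.

**The outer method.** The outer loop applies the same cutting rule in the decision space.

> **Algorithm 2: Distributed projection-free method**
>
> *Initialize:* Take $x\in\arg\min_X\langle\nabla f(x_0),\cdot\rangle$.
>
> *For $G=(1+\kappa)\Gamma2^{-s}$, $s=1,2,\dots$,* perform one phase. Set
> $$\nu=\Big\lceil\max\Big\{\frac1\theta,\frac{\sqrt{\Gamma/G}}h\Big\}\Big\rceil,\qquad\gamma=\frac1{T\nu},\qquad\tau=\frac G{64\gamma},\qquad z^\circ=x,$$
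> and run $3\nu$ epochs.
>
> **Epoch.** Fix $A=\sqrt\Lambda\,J(x)$. Repeat the following trial until the epoch contains $T$ serious trials or $T$ null trials.
>
> 1. Obtain $z$ from the cutting rule with anchor $z^\circ$, scale $\sigma=2\sqrt\tau$, and the pairs $(z_j,a_j)$ recorded in this epoch.
> 2. Let $w$ be the point returned by $\mathrm{Solve}(A,0,z,\tau)$. Set $u=(1-\gamma)x+\gamma w$.
> 3. Let $(w^+,e)=\mathrm{Solve}(A,\nabla f(u)/(4\gamma),z,\tau)$. Set $x^+=(1-\gamma)x+\gamma w^+$.
> 4. If $f(x^+)\le f(x)-\gamma G/4$, the trial is *serious*: set $x=x^+$. Otherwise it is *null*: with the next index $j$, record
> $$z_j=z,\qquad a_j=e'+A^\top e'',\qquad m_j=2\tau+\tfrac12\|e\|^2 .$$
>
> If the epoch ends with $T$ null trials, let $\Pi=\{y:\langle a_j,y-z_j\rangle\ge m_j,\ j\le T\}$. If $\Pi\ne\emptyset$, replace $z^\circ$ by its nearest point in $\Pi$.

No projection onto any $X_i$ is computed. Apart from its Jacobian, agent $i$ stores $O(T)$ vectors of length $n_i$. Every auxiliary convex program has size polynomial in $T$. We assume exact real arithmetic.

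### 3.2. Main Results

Let $x^k\in X$ be the value of $x$ after $k$ iterations in the sense of Section 2.2. All inner steps and all communication are counted.

**Theorem 1.** Let Assumptions 1–3 hold, and run Algorithm 2 with admissible parameters. For $\varepsilon>0$, put

$$\lambda=\ln\big((3+\kappa)\,d\,(1+\Gamma/\varepsilon)\big),\qquad Y=\sqrt{\Gamma/\varepsilon}+d\lambda^2/\theta .$$

The error falls to at most $\varepsilon$, and stays there, after each agent has made

$$
O(\Gamma/\varepsilon+d\lambda^2Y)\ \text{LMO calls},\qquad O(Y)\ \text{evaluations},\qquad O(\Delta d\lambda^3Y)\ \text{communication rounds}.
$$

With $W=\Delta^2d^2+\Delta d^2/\theta$, this takes $O(\Gamma/\varepsilon+W\lambda^6)$ iterations. In particular, there is an absolute constant $C$ such that

$$
f(x^k)-f^\star\le\frac{C\,\Gamma}k\qquad\text{for all }k\ge k_0:=C\,W\ln^6\big((3+\kappa)W\big). \tag{7}
$$

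**Corollary 1.** Let Assumptions 1–3 hold.

(a) With no further hypothesis, (7) holds with $\Gamma=LD^2$, $\kappa=0$ and $\theta=1$.

(b) If the $\nabla\phi_i$ are continuous and $\Gamma_0>0$, then (7) holds with $\Gamma=2\Gamma_0$.

(c) If the $\phi_i$ are affine, a prescribed accuracy $\varepsilon$ is reached in

$$
O\Big(\frac{\Gamma_0}\varepsilon+\Delta^2d^2\ln^6\Big(2+d+\max_ic_i+\frac{\Gamma_0+l_2D^2}\varepsilon\Big)\Big)
$$

iterations. The case $\Gamma_0=0$ is included.

For the lower bounds, an *LMO method* knows each $X_i$ only through $x_{i,0}$, the bound $\rho_i$, and its oracle answers. It must return a feasible point whenever the sets are consistent with this information. It may know all the functions and communicate without limit.

**Theorem 2.** Fix $k\ge1$. Each statement below holds on an instance satisfying Assumptions 1 and 2 with affine $\phi_i$.

(a) For any prescribed $\ell_i,\rho_i>0$, every LMO method making $k$ calls per agent has error at least $\Gamma_0/(8(k+1))$ on an instance without coupling.

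(b) If $d\ge(N+2)(k+1)$, every deterministic LMO method has error at least $LD^2/(8(k+1))$ after $k$ iterations on an instance with $\Gamma_0=0$.

(c) D-FWAGT with $\gamma_j=2/(j+3)$ has error at least $LD^2/(4(k+2))$ after $k$ iterations on an instance with $\Gamma_0=0$, $d=1$ and $n_i=2$.

Part (a) is the simplex bound of [5, 6], applied to each agent. Part (b) uses a resisting oracle in the style of [23]. Together they show that the rate in Corollary 1(b) is optimal up to a constant, and that the burn-in cannot be independent of $d$.

## 4. Proof of Main Results

We first show that each cut raises the optimal value of $F$ by a constant, in any dimension.

**Lemma 3.** Let $z_1,\dots,z_T$ be produced by the cutting rule with nonzero normals $a_1,\dots,a_T$. If $(\hat z,\hat\Sigma)$ satisfies (5) for all $l\le T$, then $F(\hat z,\hat\Sigma)\ge T/5$.

**Proof.** By translation and scaling, assume $z^\circ=0$ and $\sigma=1$. Let $F_j$ be the infimum of $F$ under the first $j-1$ constraints. These problems are feasible, and $F_1=0$. It suffices to show $F_{j+1}\ge F_j+1/5$.

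Let $(z,\Sigma)$ satisfy the first $j$ constraints. Write $\Sigma_j=UU^\top$ and $\Sigma=UR^2U^\top$, where $R$ is positive diagonal with smallest entry $r_0$. Put $v=z-z_j$ and $\bar z=(z+z_j)/2$, and define

$$
\Sigma_a=U\Big(\frac{I+R}2\Big)^2U^\top,\qquad \Sigma_b=URU^\top+\frac{vv^\top}4 .
$$

For $l<j$, let $s=\langle a_l,\bar z-z_l\rangle$, $t=\langle a_l,v\rangle/2$ and $y=U^\top a_l$. Both original pairs satisfy constraint $l$, so

$$s-t\ge\|y\|,\qquad s+t\ge\|Ry\|.$$

Adding these inequalities gives $s\ge\|a_l\|_{\Sigma_a}$. Multiplying them gives $s^2\ge y^\top Ry+t^2=\|a_l\|_{\Sigma_b}^2$. Hence $(\bar z,\Sigma_a)$ and $(\bar z,\Sigma_b)$ satisfy the first $j-1$ constraints.

Let $\bar F=\frac12[F(z_j,\Sigma_j)+F(z,\Sigma)]$. We have

$$R\preceq\Big(\frac{I+R}2\Big)^2\preceq\frac{I+R^2}2,\qquad \|\bar z\|^2=\frac{\|z_j\|^2+\|z\|^2}2-\frac{\|v\|^2}4 .$$

Computing the determinants therefore gives

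$$
F(\bar z,\Sigma_a)\le\bar F-\ln\frac{(1+r_0)^2}{4r_0},\qquad
F(\bar z,\Sigma_b)\le\bar F-\ln\Big(1+\frac{v^\top(URU^\top)^{-1}v}4\Big).
$$

Constraint $j$ and Cauchy–Schwarz give $v^\top\Sigma^{-1}v\ge1$. Since $R^{-1}\succeq r_0R^{-2}$, we get $v^\top(URU^\top)^{-1}v\ge r_0$.

Use $\Sigma_a$ if $r_0\le1/2$, and $\Sigma_b$ otherwise. In both cases $F_j\le\bar F-\ln(9/8)$. As $F(z_j,\Sigma_j)\le F_j+1/30$, it follows that

$$F(z,\Sigma)\ge F_j+2\ln(9/8)-1/30>F_j+1/5. \qquad∎$$

We use the following form of [5, Theorem 2]. Let $\Phi$ be convex with an $M$-Lipschitz gradient on a compact convex set of diameter at most $\rho$. After $r\ge2$ FW steps with step sizes $2/(t+2)$, some iterate $x$ has FW gap

$$
\max_s\langle\nabla\Phi(x),x-s\rangle\le\frac{27M\rho^2}{4(r+2)}, \tag{8}
$$

where $s$ ranges over the set. Computing all the gaps takes $r+1$ LMO calls.

**Proposition 1.** Algorithm 1 returns $\xi\in X$. It uses at most $675\Gamma/\tau+O(ST)$ LMO calls per agent and $O(ST(1+T/d))$ network sums. If $\frac12\|x-z\|_Q^2\le2^S\tau$ for all $x\in X$, its output satisfies

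$$
\mathcal L(x,e)\ge P(\xi)-\tau\qquad\text{for all }x\in X. \tag{9}
$$

In that case $P(\xi)\le\min_XP+\tau$.

**Proof.** *Lower bounds.* Applying (8) to each block shows that the FW gap of $\Phi_j$ at $\xi_j$ is at most $27\Gamma/(4hr)\le H/4$. The gradient $\nabla\Phi_j(\xi_j)$ is also the gradient of the affine function $\mathcal L(\cdot,e_j^+)$. Thus $\beta_j\le\min_X\mathcal L(\cdot,e_j^+)$. Consequently, $\beta\le\min_X\mathcal L(\cdot,e)$ throughout the algorithm.

*Halving the gap.* Initially $P(\xi)-\beta\le2^S\tau$. We show that a stage starting with $P(\xi)-\beta\le H$ ends with $P(\xi)-\beta\le H/2$. This proves (9), and the last assertion follows from $\mathcal L\le P$.

Let $\hat\xi,\hat\beta$ be the values at the end of the stage, and suppose $P(\hat\xi)-\hat\beta>H/2$. Put $\hat e=p(\hat\xi)$. The function $\mathcal L(\cdot,\hat e)$ is the linearization of $P$ at $\hat\xi$. Optimality of $\hat\xi$ over the convex hull gives

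$$
\mathcal L(\xi_j,\hat e)\ge P(\hat\xi)\qquad(0\le j\le T). \tag{10}
$$

Since $\beta$ does not decrease, (6) and (10) with $j=0$ imply

$$
\|\hat e-p(\xi_0)\|^2\le2\big(P(\xi_0)-P(\hat\xi)\big)<H. \tag{11}
$$

For $j\ge1$, (10) and $\hat\beta\ge\beta_j$ give $\mathcal L(\xi_j,\hat e)>\mathcal L(\xi_j,e_j^+)+H/4$. By (6),

$$
\begin{aligned}
\mathcal L(\xi_j,e_j^+)-\mathcal L(\xi_j,e_j)&=\Big(\frac1h-\frac1{2h^2}\Big)\|b_j'\|^2\ge\frac{\|b_j'\|^2}{2h},\\
\mathcal L(\xi_j,\hat e)-\mathcal L(\xi_j,e_j)&=\langle b_j,\hat e-e_j\rangle-\tfrac12\|\hat e-e_j\|^2 .
\end{aligned}
$$

Let $s_j=(\|b_j'\|^2+\|\hat e-e_j\|^2)^{1/2}$. Combining these relations yields

$$
\langle b_j,\hat e-e_j\rangle>\frac H4+\frac{s_j^2}{2h}\ge\sqrt2\,\sigma s_j. \tag{12}
$$

In particular, $b_j\ne0$.

Next, $b_j''=A(\xi_j-\hat\xi)+\hat e''-e_j''$ and $\xi_j-\hat\xi=b_j'+e_j'-\hat e'$. Hence

$$
\|b_j''\|\le\sqrt\kappa\,\|b_j'\|+\sqrt\kappa\,\|\hat e'-e_j'\|+\|\hat e''-e_j''\|\le\sqrt{1+2\kappa}\;s_j .
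$$

For $\hat\Sigma=\operatorname{diag}(I_n,I_d/(1+2\kappa))$, this gives $\|b_j\|_{\hat\Sigma}\le\sqrt2\,s_j$. By (12), the pair $(\hat e,\hat\Sigma)$ satisfies all $T$ constraints (5). But (11) gives

$$F(\hat e,\hat\Sigma)<4h+d\ln(1+2\kappa)\le5h=T/5,$$

which contradicts Lemma 3.

*Cost.* A stage uses $T(r+1)\le4T+675\Gamma/H$ LMO calls per agent. Summing over the stages gives the stated count, since $\sum_H1/H\le1/\tau$.

Each agent stores its own block of every primed vector, and all agents store the double-primed parts. At the start of a stage they compute $A(\xi_0-z)$, $\langle c,\xi_0\rangle$ and $\|\xi_0-z\|^2$ by network sums. After response $j$, they similarly compute

$$A(\xi_j-z),\qquad \langle c,\xi_j\rangle,\qquad \langle b_j',\xi_0-z\rangle,\qquad \langle b_j',b_l'\rangle\quad(l\le j).$$

These $d+O(T)$ numbers require $O(1+T/d)$ sums. The primed parts of $e_j$, $e_j^+$ and $p(\xi_j)$ are known linear combinations of $\xi_0-z,b_1',\dots,b_j'$. The shared numbers therefore determine the coefficients in the cutting rule, the values $\beta_j$ and $\|e_j^+\|$, and the recovery weights. ∎

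**Proposition 2.** If a phase of Algorithm 2 starts with $f(x)-f^\star\le G$, it ends with $f(x)-f^\star\le G/2$.

**Proof.** Suppose the conclusion fails. Since $f(x)$ never increases, $f(x)-f^\star>G/2$ throughout the phase.

*Step 1: an upper model for each epoch.* Let $\bar x$ be the value of $x$ at the start of an epoch. At most $T-1$ serious trials of that epoch precede any given trial. Thus $u$, $x^+$ and the segment between them differ from $\bar x$ by at most $T\gamma\rho_i\le\theta\rho_i$ in block $i$. By (3) and the mean value inequality,

$$\big\|\sqrt\Lambda\,(\delta(x^+)-\delta(u))-A(x^+-u)\big\|^2\le\tfrac12\|x^+-u\|^2 .$$

Hence $\Lambda\|\delta(x^+)-\delta(u)\|^2\le2\|A(x^+-u)\|^2+\|x^+-u\|^2$. Substituting into (2) gives

$$
f(x^+)\le f(u)+\langle\nabla f(u),x^+-u\rangle+\gamma^2\|w^+-w\|_Q^2. \tag{13}
$$

Since $Q\succeq I$ and $\ln\det Q\le d\ln(1+\kappa)\le h$, we also have

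$$
F(y,Q^{-1})\le\frac{\|y-z^\circ\|^2}{4\tau}+h\qquad(y\in\mathbb R^n). \tag{14}
$$

A recorded normal satisfies $\langle a_j,v\rangle=\langle e,(v,Av)\rangle\le\|e\|\|v\|_Q$ for every $v$. Therefore $\|a_j\|_{Q^{-1}}\le\|e\|$, and

$$
m_j\ge2\sqrt\tau\,\|e\|\ge\sigma\|a_j\|_{Q^{-1}}. \tag{15}
$$

*Step 2: the cuts retain $x^\star$.* We prove by induction that

$$
\|z^\circ-x^\star\|^2\le\Gamma,\qquad \langle a_j,x^\star-z_j\rangle\ge m_j\quad\text{for every recorded }j. \tag{16}
$$

This holds at the start of the phase. Assume it holds before a trial. By (15), $(x^\star,Q^{-1})$ is feasible for the cutting rule. Then (14) gives

$$\|z-z^\circ\|^2\le\Gamma+4\tau(h+1/30)\le\Gamma+8h\tau .$$

For $y\in X$, write $y-z=(y-x^\star)+(x^\star-z^\circ)+(z^\circ-z)$. It follows that

$$\tfrac12\|y-z\|_Q^2\le\tfrac32(1+\kappa)(3\Gamma+8h\tau)\le2^S\tau .$$

Thus (9) applies to both calls of Algorithm 1.

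Let $w^\star$ be the nearest point to $z$ in $X$ in the $Q$-norm. Strong convexity gives $\|w-w^\star\|_Q^2\le2\tau$, and the projection inequality gives $\|w^+-w^\star\|_Q\le\|w^+-z\|_Q$. Hence

$$\|w^+-w\|_Q^2\le2\|w^+-z\|_Q^2+4\tau .$$

Put $c=\nabla f(u)/(4\gamma)$ and $a=e'+A^\top e''$. The linearization of $f$ at $u$ lies below $f$ at both $x$ and $x^\star$. Using (13), and then (9) at $x^\star$, we obtain

$$
\begin{aligned}
f(x^+)&\le(1-\gamma)f(x)+\gamma f^\star+4\gamma^2\Big[\langle c,w^+-x^\star\rangle+\tfrac12\|w^+-z\|_Q^2+\tau\Big]\\
&\le f(x)-\frac{\gamma G}2+4\gamma^2\Big[\langle a,x^\star-z\rangle-\tfrac12\|e\|^2+2\tau\Big].
\end{aligned}
$$

If the trial is null, the last bracket exceeds $G/(16\gamma)=4\tau$. The new cut therefore satisfies (16), and its normal is nonzero.

When an epoch ends with $T$ null trials, we consequently have $x^\star\in\Pi$. The new anchor $z^+$ satisfies

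$$
\|z^+-x^\star\|^2\le\|z^\circ-x^\star\|^2-\|z^+-z^\circ\|^2. \tag{17}
$$

This completes the induction.

*Step 3: counting epochs.* Consider an epoch with $T$ null trials. By (15), the pair $(z^+,Q^{-1})$ satisfies all $T$ constraints (5). Lemma 3 and (14) give

$$
\|z^+-z^\circ\|^2\ge16h\tau=\frac{25h^2\nu G}4\ge\frac{25\,\Gamma}{4\nu}.
$$

By (16) and (17), there are fewer than $\nu$ such epochs.

An epoch with $T$ serious trials decreases $f$ by at least $T\gamma G/4=G/(4\nu)$. The total decrease in the phase is below $G/2$, so there are fewer than $2\nu$ such epochs. The phase has $3\nu$ epochs, a contradiction. ∎

**Proof of Theorem 1.** The initial point minimizes the linearization of $f$ at $x_0$. Convexity, (2) and $\Lambda\|J\|^2\le\kappa$ show that its error is at most $(1+\kappa)\Gamma/2$. By Proposition 2, the error is at most $\varepsilon$ once all phases with $G>\varepsilon$ are complete. There are $O(\lambda)$ such phases, and over them

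$$\sum G^{-1}\le2/\varepsilon,\qquad \sum G^{-1/2}=O(\varepsilon^{-1/2}).$$

We have $T=O(d\lambda)$. A phase contains at most

$$6T\nu=6/\gamma=O\big(T/\theta+\sqrt{\Gamma/G}\big)$$

trials, so there are $O(Y)$ trials in total. In these phases $\Gamma/\tau=64\gamma\Gamma/G\le3\Gamma/\varepsilon$, and hence $S=O(\lambda)$.

Each trial calls Algorithm 1 twice. In one phase, the terms $675\Gamma/\tau$ of Proposition 1 add up to at most

$$\frac6\gamma\cdot2\cdot675\cdot\frac{64\gamma\Gamma}G=O(\Gamma/G).$$

Their total over all phases is $O(\Gamma/\varepsilon)$. The remaining LMO calls number $O(YST)=O(d\lambda^2Y)$.

Outside Algorithm 1, a trial needs $O(1)$ evaluations and $O(1+T/d)$ network sums. These provide $\nabla f(u)$, $f(x^+)$ and the new row of the Gram matrix of the $a_j$. That matrix and the $m_j$ also determine the coefficients of the new anchor, which lies in $z^\circ+\operatorname{span}\{a_j\}$. By Proposition 1, communication therefore takes

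$$O\big(\Delta YST(1+T/d)\big)=O(\Delta d\lambda^3Y)$$

rounds. This proves the three counts.

Let $t=\Gamma/\varepsilon$. Since $2\Delta d\lambda^3\sqrt t\le t+\Delta^2d^2\lambda^6$, the number of iterations is at most $C_1(t+W\lambda^6)$ for an absolute constant $C_1$. Also, $\lambda\le\ln((3+\kappa)W)+\ln(1+t)$. Thus $W\lambda^6\le t$ whenever $t\ge C_2W\ln^6((3+\kappa)W)$, for a sufficiently large absolute constant $C_2$. The algorithm does not use $\varepsilon$, so we may take $t=k/(2C_1)$. This gives (7). ∎

**Proof of Corollary 1.** Part (a) follows from Lemma 1(a). For (b), apply Lemma 1(c) with $\alpha=\Gamma_0/D^2$. For (c), take $\alpha=\varepsilon/D^2$. Then $\theta=1$, $\Gamma=\Gamma_0+\varepsilon$, and $\kappa\le(l_2/\alpha+l_2^2/\alpha^2)\max_ic_i^2$. ∎

**Proof of Theorem 2.** Block $i$ of the output of an LMO method lies in the convex hull of $x_{i,0}$ and the answers of oracle $i$. Indeed, replacing $X_i$ by that hull leaves every answer valid.

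(a) Let $X_i$ be the standard simplex in $\mathbb R^{2k+2}$, scaled by $\rho_i/\sqrt2$. Take $g_i=\frac{\ell_i}2\|x_i\|^2$ and $\phi_i=0$. Start at a vertex, and let the oracle return vertices. Each output block has at most $k+1$ nonzero entries, so $\|x_i\|^2\ge\rho_i^2/(2(k+1))$. The minimum of $\|x_i\|^2$ over $X_i$ is half this bound. Multiplying the difference by $\ell_i/2$ and summing proves the claim.

(b) Take $\phi_i(x_i)=x_i$ and $g_i(x_i,y)=\frac12\|y\|^2$. Let every $X_i$ be the convex hull of the same orthonormal vectors $v_0,\dots,v_{2k+1}$, and start at $v_0$. Then $L=1$, $D^2=2N$ and $\Gamma_0=0$.

After seeing the queries of iteration $t$, choose $v_t$ orthogonal to all queries so far and to the earlier $v_j$. Answer each query with a minimizer among $v_0,\dots,v_t$. After iteration $k$, choose the remaining vectors in the same way. The bound on $d$ makes these choices possible. All answers are valid, because later vertices give the same value as $v_t$, namely zero.

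The output aggregate lies in $\operatorname{conv}\{v_0,\dots,v_k\}$. Its error is therefore at least

$$\frac N2\Big(\frac1{k+1}-\frac1{2k+2}\Big)=\frac{LD^2}{8(k+1)}.$$

(c) Put $b=1/(k+2)$, and let $X_i$ be the triangle with vertices $(0,0)$ and $(\pm1,b)$. Take $\phi_i(x_i)=x_i^{(1)}$ and $g_i(x_i,y)=x_i^{(2)}+y^2/2$. Then $f^\star=0$, $L=1$, $D^2=4N$ and $\Gamma_0=0$.

Start every agent at $(1,b)$. By symmetry, both trackers of D-FWAGT are exact, so each agent takes an FW step with gradient $(\delta_j,1)$, where $\delta_j$ is the current aggregate. While $|\delta_j|>b$, the oracle returns $(-\operatorname{sgn}\delta_j,b)$. Induction gives $\delta_j=1/(j+1)$ for even $j\le k$ and $\delta_j=-1/(j+2)$ for odd $j\le k$. Thus $|\delta_j|>b$ for every $j<k$, and the second coordinate stays at $b$. The error after $k$ iterations is at least $Nb=LD^2/(4(k+2))$. ∎

## 5. An Example

We compare the bounds analytically on the pricing model of [1, Section 5]; no simulation is reported. For $k_i,a>0$, the model is

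$$g_i(x_i,y)=k_i\|x_i-\chi_i\|^2+\langle aNy+p_0,x_i\rangle,\qquad \phi_i(x_i)=x_i .$$

The objective contains the term $a\|\sum_ix_i\|^2$, so $L\ge2aN$. The private curvatures are $\ell_i=2k_i$.

Fix $a$ and $d$, and let $k_i$ and $\rho_i$ be of order one. The standard bound $LD^2/k$ is then of order $N^2/k$. Corollary 1(b) gives $O(N/k)$ on arbitrary compact convex sets. Here $\theta=1$ and $\kappa$ is polynomial in $N$, so the burn-in is $\Delta^2$ times a polylogarithm of $N\Delta$. On a fixed undirected network of logarithmic diameter with a given breadth-first tree, the improved rate holds after $\operatorname{polylog}(N)$ iterations.

## 6. Conclusions

With continuously differentiable aggregation, problem (1) can be solved without projections at the optimal rate of uncoupled agents, after an explicit burn-in. Under the assumptions of [1] alone, the same method attains $O(LD^2/k)$ after its burn-in, with a constant independent of the network.

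The method needs more information than D-FWAGT: labels, a bound on $\Delta$, function values and admissible parameters. It also uses exact network sums in place of tracking. The absolute constants are large, and we do not claim that the burn-in is optimal. For nonlinear aggregation, $1/\theta$ need not be logarithmic in the coupling strength. Reducing these requirements remains open.

## References

1. T. Wang, P. Yi, Distributed projection-free algorithm for constrained aggregative optimization, arXiv:2207.11885, 2022.
2. X. Li, L. Xie, Y. Hong, Distributed aggregative optimization over multi-agent networks, *IEEE Trans. Automat. Control* 67 (2022).
3. G. Carnevale, A. Camisa, G. Notarstefano, Distributed online aggregative optimization for dynamic multirobot coordination, *IEEE Trans. Automat. Control* 68 (2023).
4. M. Frank, P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3 (1956).
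5. M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, ICML, 2013.
6. G. Lan, The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550, 2013.
7. G. Lan, Y. Zhou, Conditional gradient sliding for convex optimization, *SIAM J. Optim.* 26 (2016).
8. H.-T. Wai, J. Lafond, A. Scaglione, E. Moulines, Decentralized Frank–Wolfe algorithm for convex and nonconvex problems, *IEEE Trans. Automat. Control* 62 (2017).
9. Y. Li, C. Qu, H. Xu, Communication-efficient projection-free algorithm for distributed optimization, arXiv:1805.07841, 2018.
10. S. Lacoste-Julien, M. Jaggi, M. Schmidt, P. Pletscher, Block-coordinate Frank–Wolfe optimization for structural SVMs, ICML, 2013.
11. Y.-X. Wang, V. Sadhanala, W. Dai, W. Neiswanger, S. Sra, E. Xing, Parallel and distributed block-coordinate Frank–Wolfe algorithms, ICML, 2016.
12. G. Braun, J. Halbey, S. Pokutta, Z. Woodstock, Flexible block-iterative analysis for the Frank–Wolfe algorithm, arXiv:2409.06931, 2024.
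13. B. Dubois-Taine, F. Bach, Q. Berthet, A. Taylor, Fast stochastic composite minimization and an accelerated Frank–Wolfe algorithm under parallelization, arXiv:2205.12751, 2022.
14. B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach, Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints, arXiv:2602.06637, 2026.
15. Logarithmic oracle complexity for convex minimization with linear oracles, arXiv:2612.41315.
16. G. Dantzig, P. Wolfe, Decomposition principle for linear programs, *Oper. Res.* 8 (1960).
17. S. Tarasov, L. Khachiyan, I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.* 37 (1988).
18. K. Crammer, M. Dredze, F. Pereira, Exact convex confidence-weighted learning, NIPS, 2008.
19. A. Rodomanov, Y. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, *Math. Program.* 199 (2023).
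20. S. Bubeck, Y. T. Lee, Black-box optimization with a politician, ICML, 2016.
21. G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015).
22. F. Kuhn, N. Lynch, R. Oshman, Distributed computation in dynamic networks, STOC, 2010.
23. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).
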